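# Uniform Norm Comparison and the Capacity of Rectified Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Poggio, Rakhlin and Stokes proved that the Fisher-Rao norm of a rectified network is dominated by data-dependent spectral, induced, group and path norms. Their theorem bounds the correlation of a fixed network with random signs. We prove its uniform version, in which the network is chosen after the signs. For each of their norms, with any exponents in $[1,\infty]$, any depth and unrestricted widths, we find the exact power of the sample size at which the Rademacher complexity of the unit ball decays. In particular, every induced norm $\ell_p\to\ell_q$ with $q<p$ controls capacity on its own, although the spectral norm does not. Many group and path norms fail from the second hidden layer on. We repair them by changing their data-dependent factor, and the repaired bound has the optimal exponential dependence on depth.

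## 1 Introduction

A capacity measure for over-parametrized networks should not count parameters. Liang, Poggio, Rakhlin and Stokes [13] proposed the Fisher-Rao norm, and their main theorem places the unit balls of many data-dependent norms inside the Fisher-Rao ball. Their generalization bounds for rectified networks, however, concern smaller subsets, obtained by replacing the activation pattern with its worst case. Two questions remain. (1) Which of the balls in their theorem generalize at unrestricted width, and at what rate? (2) When a group or path norm fails, what is the correct data-dependent factor?

We answer both. Theorem 3.1 gives the exact rate exponent of every ball. Theorem 4.2 shows that a layer of width $k$ with at most $s$ active units should be charged as if its width were $\min\{k,2s\}$. The constant $2$ cannot be lowered.

Some cases are known. Neyshabur, Tomioka and Srebro [15] obtained width-free bounds for group norms with $1/p+1/q\ge1$ and for the $\ell_1$ path norm. The depth dependence was later improved for the Frobenius, per-unit $\ell_1$ and $\ell_1$ path norms [3, 9, 10, 17]. For the other group norms, the bound of [15] pays a power of the width at every layer. Spectral bounds need a second norm [5], and the spectral norm alone fails [9, 20]. Shamir [18] recently proved a width-free bound of order $N^{-1/4}$ under joint spectral and Frobenius constraints. Activation sparsity was studied for one hidden layer in [2], and Li et al. [12] settled the Euclidean one-layer case up to logarithms. We go beyond these results by treating induced norms that bound neither the Frobenius norm nor the $\ell_1$ path norm, and sparsely activated networks of any depth in every $\ell_p$ geometry.

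Several ingredients are borrowed. For induced norms we use the factorization theorems of Krivine [11] and Maurey [14]. For group norms we compress the network layer by layer, as in [7, 18], sampling hidden units as [18] does, but at many precisions at once, as in multilevel Monte Carlo [8]. The passage from Rademacher bounds to uniform covers follows [19].

Section 2 states two structural lemmas, and Section 3 the main theorem. Section 4 gives the finite-sample bounds behind it. Proofs are in Appendix A.

## 2 Geometry of Rectified Layers

**Definition 1.** Let $\Theta_L$ consist of all $\theta=(W^0,\dots,W^L)$ with $W^t\in\mathbb R^{k_t\times k_{t+1}}$, where $k_0=n$, $k_{L+1}=1$, and the hidden widths are arbitrary. With $\sigma(z)=\max\{z,0\}$, put
$$Z^1(x)=x^TW^0,\qquad Z^{t+1}(x)=\sigma(Z^t(x))W^t,\qquad f_\theta=Z^{L+1}.$$
Let $s_t(x)$ be the number of positive coordinates of $Z^t(x)$, the *active* units.

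Exponents lie in $[1,\infty]$, and $1/p+1/p^*=1$. We write $\|W\|_{p\to q}=\sup_{\|v\|_p\le1}\|v^TW\|_q$. The group norm $\|W\|_{p,q}$ is the $\ell_q$ norm of the $\ell_p$ norms of the columns. Constants $c,C$ depend only on the exponents involved and may change between occurrences.

The first lemma shows that a gap between $p$ and $q$ orders the units of each layer by importance, however wide it is.

**Lemma 2.1 (Normal form).** *Let $q<p$ and $0<\Delta<1/q-1/p$. If $q\le2\le p$, the value $\Delta=1/q-1/p$ is also allowed. There are exponents $q'\le p'$ with $\max(2,q')=\max(2,q)$ such that every network with $\prod_t\|W^t\|_{p\to q}\le1$ can be written as*
$$U^1=x^TV^0,\qquad U^{t+1}=\sigma(U^t)A^tV^t,\qquad f_\theta=U^{L+1}.$$
*Here $\|V^0\|_{p\to q'}\le C$, $\|V^t\|_{p'\to q'}\le C$ for $t\ge1$, and $A^t$ is a nonnegative diagonal matrix whose $j$-th largest entry is at most $j^{-\Delta}$.*

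A small perturbation of a sparse layer can activate all of its units. The second lemma prevents this by shifting the threshold.

**Lemma 2.2 (Shifted rectifier).** *Let $1<r<\infty$ and $\eta>0$. Suppose $z$ has at most $s$ positive entries and $\|\hat z-z\|_r\le(2s)^{1/r}\eta$. With $\tau=\eta/r^*$,*
$$\|\sigma(\hat z-\tau)-\sigma(z)\|_1\le2s\eta,$$
*and $\hat z-\tau$ has at most $(1+2(r^*)^r)s$ positive entries.*

This is exactly the bound that Hölder's inequality gives in a layer of width $2s$. Any further constant would be raised to the power $L$.

## 3 Fisher-Rao Norm and Uniform Comparison

### 3.1 Motivation

Fix a sample $X_1,\dots,X_N$, with empirical mean $\widehat{\mathbb E}$. With the convention $0^0=0$, put
$$\Gamma_{a,\alpha}(\theta)=\Big[\widehat{\mathbb E}\,\|X\|_a^2\prod_{t=1}^Ls_t(X)^{2\alpha}\Big]^{1/2}.$$

**Definition 2 (The norms of [13]).** The induced, chain, group and path norms are
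$$
\begin{aligned}
|||\theta|||_{p\to q}&=\Gamma_{p,[1/p-1/q]_+}\prod_t\|W^t\|_{p\to q},&
|||\theta|||_{P}&=\Gamma_{p_0,0}\prod_t\|W^t\|_{p_t\to p_{t+1}},\\
|||\theta|||_{p,q}&=\Gamma_{p^*,[1/p^*-1/q]_+}\prod_t\|W^t\|_{p,q},&
|||\pi(\theta)|||_p&=\Gamma_{p^*,1/p^*}\|\pi(\theta)\|_p .
\end{aligned}
$$
Here $P=(p_0,\dots,p_{L+1})$, and $\pi(\theta)$ lists the products of weights along input-output paths. The spectral norm is $|||\theta|||_{2\to2}$. We call the first index of $\Gamma$ the *input exponent*.

For the absolute loss, the Fisher-Rao norm is $\|\theta\|_{\rm fr}=(L+1)(\widehat{\mathbb E}f_\theta^2)^{1/2}$. The comparison theorem of [13] states that, for each norm above,
$$\|\theta\|_{\rm fr}/(L+1)\le|||\theta|||.\tag{3.1}$$
For independent random signs $\epsilon_i$, this is equivalent to
$$\sup_{|||\theta|||\le1}\Big[\mathbb E_\epsilon\Big(\frac1N\sum_i\epsilon_if_\theta(X_i)\Big)^2\Big]^{1/2}\le N^{-1/2}.$$
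Generalization requires the supremum inside the expectation:
$$\mathcal R_N(|||\cdot|||)=\mathbb E_\epsilon\sup_{\theta\in\Theta_L,\ |||\theta|||\le1}\frac1N\sum_i\epsilon_if_\theta(X_i).$$
From (3.1), Cauchy-Schwarz gives only $\mathcal R_N\le1$.

### 3.2 Norms and rates

**Theorem 3.1 (Uniform norm comparison).** *Fix $L\ge1$ and one of the norms below. As $N\to\infty$, the supremum of $\mathcal R_N$ over samples in dimension $n\le N^2$ equals $N^{-\beta+o(1)}$, with the following $\beta$.*

| Norm | Exponent $\beta$ |
|---|---|
| Fisher-Rao, spectral | $0$ |
| Induced $p\to q$, $q<\infty$ | $\dfrac{\min\{1,\ \max(2,q)\,[1/q-1/p]_+\}}{\max(2,p^*)}$ |
| Group $(p,q)$ | $1/\max(2,p)$ if $L=1$ or $1/p+1/q\ge1$, and $0$ otherwise |
| Path $p$, and induced $p^*\to\infty$ | as for group $(p,\infty)$ |
| Chain $P$ | $1/\max(2,p_0^*)$ if $p_1=\dots=p_L=\infty$, and $0$ otherwise |

The restriction on $n$ matters only when the input exponent is $\infty$. Below, we put $B=\sqrt{2\log2n}$ in that case and $B=1$ otherwise.

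**Remark 3.1.** The first row follows from [20]. The rate for $1/p+1/q\ge1$ is that of [15], which treats the ball without the activation factor. The case $L=1$, $p=2$ is essentially that of [12].

## 4 Capacity Control and Generalization

### 4.1 Induced norms

**Theorem 4.1.** *Let $q<p$, and let $\Delta$ be as in Lemma 2.1. For every sample,*
$$\mathcal R_N(|||\cdot|||_{p\to q})\le B\,(C\log2N)^{L+3}\,N^{-\min\{1,\max(2,q)\Delta\}/\max(2,p^*)}.$$

**Remark 4.1.** The spectral norm thus lies on the boundary of the region where induced norms generalize. For example, the $\ell_4\to\ell_2$ ball has rate $N^{-1/4}$ up to logarithms at every fixed depth. Its layers include $k^{-1/4}I_k$, whose Frobenius norm is $k^{1/4}$, so Frobenius bounds give no width-free estimate for it.

### 4.2 Group and path norms

**Definition 3 (Repaired norm).** For $1\le r\le p<\infty$, put $\alpha=1/r^*$ and
$$\|\pi(\theta)\|_{p,r}=\Big(\sum_{i_1,\dots,i_L}\|W^0_{\cdot i_1}\|_p^r\prod_{t=1}^L|W^t_{i_ti_{t+1}}|^r\Big)^{1/r},\qquad i_{L+1}=1.$$
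With $m_t=\min\{k_t,\,2\max_is_t(X_i)\}$, define
$$[\![\theta]\!]_{p,r}=\Big[\widehat{\mathbb E}\,\|X\|_{p^*}^2s_L(X)^{2\alpha}\Big]^{1/2}\Big(\prod_{t=1}^{L-1}m_t^\alpha\Big)\|\pi(\theta)\|_{p,r}.$$

**Theorem 4.2.** *For every sample and every $L\ge1$,*
$$\mathcal R_N([\![\cdot]\!]_{p,r})\le CB\,L^{5/2}\log^{7/2}(2NL)\,N^{-1/\max(2,p)}.$$

This covers both families, because
$$\|\pi(\theta)\|_{p,p}=\|\pi(\theta)\|_p,\qquad \|\pi(\theta)\|_{p,r}\le\prod_t\|W^t\|_{p,q}\ \text{ for }\ \frac1r=\min\Big\{1,\frac1p+\frac1q\Big\}.\tag{4.1}$$
In the second case $\alpha=[1/p^*-1/q]_+$. If $L=1$ or $\alpha=0$, the prefactor in Definition 3 equals $\Gamma_{p^*,\alpha}$, so no repair takes place.

**Remark 4.2.** The group-norm bound used in [13, 15] contains $2^Lk^{\alpha L}$ at width $k$. With at most $s$ active units per layer, Theorem 4.2 replaces this by $\min\{k,2s\}^{\alpha L}$, times a polynomial in $L$ and $\log N$. The active units may change with the input and may be learned from the same sample.

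### 4.3 Lower bounds

**Proposition 4.1.** *Let $N\ge3$. Each of the following holds on some sample of dimension at most $2N$.*

*(a) Each norm of Definition 2 with input exponent $a$ has $\mathcal R_N\ge\frac12N^{-1/\max(2,a^*)}$.*

*(b) For $q<\infty$, $\mathcal R_N(|||\cdot|||_{p\to q})\ge cN^{-\max(2,q)[1/q-1/p]_+/\max(2,p^*)}$.*

*(c) If $p_t<\infty$ for some $1\le t\le L$, then $\mathcal R_N(|||\cdot|||_P)\ge c/\log^3N$.*

*(d) If $L\ge2$ and $1/p+1/q<1$, then $\mathcal R_N(|||\cdot|||_{p,q})\ge1/24$.*

Part (d) shows that the repair is needed. The next result shows that its factor $2$ is right.

**Proposition 4.2.** *Let $p<\infty$, $\alpha=1/p^*-1/q\ge0$ and $\kappa=\max(2,p)$. Fix integers $k_t,\bar s_t$ with $m_t=\min\{k_t,2\bar s_t\}\ge3$, and put $Q=\prod_{t=1}^L(m_t-2)^\alpha$. If $N\ge(L^LQ)^\kappa$, there is a sample with $\|X_i\|_{p^*}\le2$ on which the networks with widths $k_t$, $\max_is_t(X_i)\le\bar s_t$ and $\prod_t\|W^t\|_{p,q}\le1$ have Rademacher complexity at least $QN^{-1/\kappa}/(2e^2)$.*

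If every $m_t\ge L+2$, then $Q\ge e^{-2}\prod_tm_t^\alpha$. Theorem 4.2 is then sharp up to its polynomial factor in $L$ and $\log N$.

### 4.4 Generalization

Theorem 4.2 rests on the following cover. Keep $p,r,\alpha$ from Definition 3, and put $\kappa=\max(2,p)$. Given a network and positive integers $\bar s_t$, call $x$ *good* if $s_t(x)\le\bar s_t$ in every hidden layer, and put $m_t=\min\{k_t,2\bar s_t\}$. For a network with no hidden layer, set $\|\pi(\theta)\|_{p,r}=\|W^0\|_p$.

**Theorem 4.3 (Uniform cover).** *Let $\|x_i\|_{p^*}\le1$ for $i\le N$, and let $0<\delta\le1$. There is $\mathcal C\subset\mathbb R^N$ with*
$$\log|\mathcal C|\le H(N,\delta):=CL\,(BL^2/\delta)^\kappa\log^5(2NL/\delta)$$
*and the following property. For every network with at most $L$ hidden layers and $\|\pi(\theta)\|_{p,r}\le1$, and all $\bar s_t$, some $g\in\mathcal C$ satisfies $|f_\theta(x_i)/\prod_tm_t^\alpha-g(i)|\le\delta$ at every good $x_i$.*

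**Corollary 4.1 (Margin bound).** *Let $(X_i,Y_i)$ be i.i.d., with $\|X\|_{p^*}\le1$ and $Y\in\{\pm1\}$. Fix $0<\gamma\le1$. With probability at least $1-\zeta$, for all $\theta\in\Theta_L$ and all $\bar s_t$,*
$$\mathbb P(Yf_\theta(X)\le0,\ X\text{ good})\le\widehat{\mathbb P}(Yf_\theta(X)\le\gamma M_\theta\text{ or }X\text{ not good})+\sqrt{\frac{8(H(2N,\gamma/2)+\log(2/\zeta))}N},$$
*where $M_\theta=\|\pi(\theta)\|_{p,r}\prod_{t\le L}m_t^\alpha$.*

The probability that $X$ is not good can be estimated from fresh unlabeled data.

## 5 Further Discussion

All the balls of Definition 2 lie under the Fisher-Rao umbrella, but their exponents fill the interval $[0,1/2]$. At unrestricted width, the Fisher-Rao ball itself has exponent $0$.

We have not optimized the logarithms, and we do not know the correct depth dependence in Theorem 4.1. When at least half of the units are active, $m_t=k_t$ and sparsity brings no gain. For the data-independent Frobenius and $\ell_1$ path balls, [3, 9, 17] have smaller polynomial factors than Theorem 4.2.

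## A Proofs

### A.1 Entropy and localization

For $F\subset\mathbb R^N$ and $S\subset[N]$, put $R_S(F)=\mathbb E\sup_{f\in F}\sum_{i\in S}\epsilon_if(i)$. By the contraction principle, composing with a 1-Lipschitz function does not increase $R_S$. Let $\mathcal N(F,\delta)$ be the covering number in the maximum norm. Throughout, $2\le\kappa<\infty$.

If $F$ is bounded by a constant and has fat-shattering dimension $d$ at scale $\delta/4$, then $\log\mathcal N(F,\delta)\le C(1+d)\log^2(2N/\delta)$ [1, Theorem 12.8]. A set $S$ shattered at that scale has $R_S(F)\ge\delta|S|/4$. Hence, for $Q\ge1\ge\delta$,
$$R_S(F)\le Q|S|^{1-1/\kappa}\ \text{ for all }S\quad\Longrightarrow\quad\log\mathcal N(F,\delta)\le C(Q/\delta)^\kappa\log^2(2N/\delta).\tag{A.1}$$

Suppose that $\mathcal H\subset[0,1]^N$ and $A\ge1$ satisfy
$$\log\mathcal N(\mathcal H,\delta)\le A\delta^{-\kappa}\qquad(2^{-J-1}\le\delta\le1).\tag{A.2}$$
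For $g\in\mathcal H$ and $1\le l\le J$, take its approximant $h$ in a fixed minimal $2^{-l-1}$-net and put $g^{(l)}=\sigma(h-2^{-l-1})$. Put $g^{(0)}=0$. Then $0\le g^{(l)}\le g\le g^{(l)}+2^{-l}$. The *increment* $d_l=g^{(l)}-g^{(l-1)}$ therefore vanishes wherever $g$ does, and $|d_l|\le2^{1-l}$. It belongs to a fixed set $\mathcal D_l$ with $\log|\mathcal D_l|\le CA2^{l\kappa}$.

**Lemma A.1.** *Assume (A.2) with $J=\lceil\log_2N\rceil$, and let $b\in[0,\infty)^N$. There is a random variable $T$ with $\mathbb ET\le CA^{1/\kappa}\log2N$ such that*
$$\Big|\sum_i\epsilon_ib_ig(i)\Big|\le T\,\|b\,1_{g>0}\|_{\kappa^*}\qquad\text{for all }g\in\mathcal H.$$

*Proof.* Consider a finite set $\mathcal A$ in the unit ball of $\ell_{\kappa^*}$, and let $h=\lceil\log2|\mathcal A|\rceil$. The $h$ largest coordinates of $a\in\mathcal A$ have $\ell_1$ norm at most $h^{1/\kappa}$. The rest have $\ell_2$ norm at most $h^{1/2-1/\kappa^*}$. The subgaussian maximal inequality gives $\mathbb E\max_a|\langle\epsilon,a\rangle|\le3h^{1/\kappa}$.

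Thus $T_l=\max_{d\in\mathcal D_l}|\langle\epsilon,bd\rangle|/\|bd\|_{\kappa^*}$, with $0/0=0$, has mean at most $CA^{1/\kappa}2^l$. The remainder $g-g^{(J)}$ contributes at most $2^{-J}N^{1/\kappa}\|b1_{g>0}\|_{\kappa^*}$. Take $T=1+\sum_l2^{1-l}T_l$. ∎

### A.2 Induced norms

**Proof of Lemma 2.1.** Rescale so that every $\|W^t\|_{p\to q}\le1$. Each such matrix factors as $W=D_{\rm in}VD_{\rm out}$, with nonnegative diagonal outer factors and
$$\|D_{\rm in}\|_{p\to p'}\le1,\qquad\|V\|_{p'\to q'}\le C,\qquad\|D_{\rm out}\|_{q'\to q}\le1,$$
in the following cases.

- If $q\le2\le p$, it holds with $p'=q'=2$. This is Grothendieck's theorem for 2-convex lattices [11].
- If $q<p<2$, it holds with $p'=p$, $D_{\rm in}=I$ and any $q'\in(q,p)$. This is Maurey's theorem [14] that an operator from a space of type $p$ into $L_q$ factors through $L_{q'}$ by a multiplication operator. Choose $1/q-1/q'=\Delta$.
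- If $2<q<p$, apply the preceding case to the transpose. This gives $q'=q$, $D_{\rm out}=I$ and $1/p'-1/p=\Delta$.

Nonnegative diagonal matrices commute with $\sigma$. Put $A^t=D^{t-1}_{\rm out}D^t_{\rm in}$, and absorb $D^0_{\rm in}$ into $V^0$ and $D^L_{\rm out}$ into $V^L$. Since $(1/p'-1/p)+(1/q-1/q')\ge\Delta$, Hölder's inequality puts the diagonal of $A^t$ in the unit ball of $\ell_{1/\Delta}$. This gives the stated decay. ∎

**Proof of Theorem 4.1.** Put $\kappa=\max(2,p^*)$, $\bar q=\max(2,q)$ and $\beta=\min\{1,\bar q\Delta\}/\kappa$. Write $X_i=b_ix_i$ with $b_i=\|X_i\|_p$ and $\|x_i\|_p\le1$. Let $F\subset[-1,1]^N$ consist of the vectors $(f_\theta(x_i))_i$ with $\prod_t\|W^t\|_{p\to q}\le1$. We first show that
$$N^{-1}R_{[N]}(F)\le B(C\log2N)^{L+1}N^{-\beta}.\tag{A.3}$$

*Truncation.* In the normal form, write $A^t=\sum_{l\ge0}A^t_l$, where $A_l^t$ keeps the entries of ranks $2^l\le j<2^{l+1}$. It has at most $2^l$ nonzero entries, each at most $2^{-l\Delta}$. For integers $h\ge0$, define
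$$U_h^1=U^1,\qquad U_h^{t+1}=\sum_{l=0}^h\sigma(U^t_{h-l})A_l^tV^t.$$
Since $q'\le p'$, we have $\|U^t\|_{p'}\le C^t$ at every $x_i$. The errors $e_t(h)=\|U^t-U^t_h\|_{p'}$ satisfy $e_1=0$ and
$$e_{t+1}(h)\le C\Big(\sum_{l\le h}2^{-l\Delta}e_t(h-l)+C^t2^{-h\Delta}\Big).$$
By induction,
$$|f_\theta-U_h^{L+1}|\le C^{L+1}(h+2)^L2^{-h\Delta}.\tag{A.4}$$

*The first layer.* Let $G=N^{-1}\sum_i\epsilon_ix_i$ and $\bar G_a=N^{-1}(\sum_ix_{ia}^2)^{1/2}$. Then $\|\bar G\|_p\le N^{-1/\kappa}$, by Minkowski's inequality if $p\ge2$ and by $\|\cdot\|_2\le\|\cdot\|_p$ otherwise. Define
$$\|v\|_*=\sum_a|v_a|\bar G_a+2^{-h}N^{-1/\kappa}\|v\|_{p^*}.$$
For $\|v\|_*\le1$ and $\lambda\ge0$,
$$\langle v,G\rangle\le\lambda+2^hN^{1/\kappa}\big\|(|G|-\lambda\bar G)_+\big\|_p.$$
If $p<\infty$, Hoeffding's inequality bounds the expectation of the last norm by $Ce^{-\lambda^2/(2p)}\|\bar G\|_p$, and we take $\lambda=\sqrt{2ph}$. If $p=\infty$, we use instead $\langle v,G\rangle\le\max_{a:\bar G_a>0}|G_a|/\bar G_a$, which has mean at most $B$.

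In both cases $\mathcal T_1=\{\langle v,\cdot\rangle:\|v\|_*\le1\}$ satisfies $N^{-1}R_{[N]}(\mathcal T_1)\le CB\sqrt{h+1}$. Let $\mathcal T_{t+1}$ be the absolutely convex hull of $\sigma(\mathcal T_t)$. Contraction gives
$$N^{-1}R_{[N]}(\mathcal T_{L+1})\le2^LCB\sqrt{h+1}.\tag{A.5}$$

*The weight of the retained paths.* Write $|V|$ for the entrywise absolute value, and let $w$ be the row vector with $w_j=\|V^0_{\cdot j}\|_*$. Positive homogeneity and induction on the layer give $U_h^{L+1}\in\Pi\,\mathcal T_{L+1}$, where
$$\Pi=\sum_{l_1+\dots+l_L\le h}w\,A^1_{l_1}|V^1|A^2_{l_2}\cdots A^L_{l_L}|V^L|.$$
A matrix $V$ with $k$ columns satisfies
$$\big\||V|\big\|_{a\to b}\le\sqrt2\,k^{1/\max(2,b)}\|V\|_{a\to b}.$$
To see this, take $u\ge0$ with $\|u\|_{b^*}\le1$. The triangle inequality gives $\||V|u\|_{a^*}\le k^{1/b}\|V\|_{a\to b}$. Cauchy-Schwarz and Khintchine's inequality give $|V|u\le\sqrt{2k}\,\mathbb E|V(\epsilon u)|$ coordinatewise, and hence the bound $\sqrt{2k}\|V\|_{a\to b}$.

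Apply this to the columns selected by $A_l^t$. For $l\le h$ and $t\ge2$, we obtain
$$\|wA_l^1\|_{p'}\le C2^{l(1/\bar q-\Delta)}N^{-1/\kappa},\qquad\big\||V^{t-1}|A^t_l\big\|_{p'\to p'}\le C2^{l(1/\bar q-\Delta)}.$$
In the first estimate, the second term of $\|\cdot\|_*$ contributes at most $C2^{l-h-l\Delta}N^{-1/\kappa}$. Therefore
$$\Pi\le C^{L+1}(h+1)^L2^{h[1/\bar q-\Delta]_+}N^{-1/\kappa}.$$
Combining this with (A.4) and (A.5) at $h=\lceil(\bar q/\kappa)\log_2N\rceil$ proves (A.3).

*The data-dependent factor.* The bound (A.3) also holds on every subsample. By (A.1), the class $\sigma(F)$ satisfies the hypothesis of Lemma A.1, with exponent $1/\beta\ge2$ in place of $\kappa$ and $A^\beta\le B(C\log2N)^{L+2}$. Apply the lemma to $\sigma(f)$ and $\sigma(-f)$. By Hölder's inequality, for all $f\in F$,
$$\Big|\frac1N\sum_i\epsilon_ib_if(i)\Big|\le2T\,N^{-\beta}\Big(\frac1N\sum_{i:f(i)\ne0}b_i^2\Big)^{1/2}.$$
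A nonzero output requires an active unit in every layer, so the last factor is at most $\Gamma_{p,0}(\theta)$. Homogeneity in $W^L$ completes the proof. ∎

### A.3 Group and path norms

**Proof of Lemma 2.2.** Put $y_j=|\hat z_j-z_j|$. Considering the two signs of $z_j$ gives
$$|\sigma(\hat z_j-\tau)-\sigma(z_j)|\le(y_j-\tau)_++2\tau1_{z_j>0}.$$
Young's inequality gives $(y_j-\tau)_+\le y_j^r/(r\eta^{r-1})$. The sum over $j$ is thus at most $2s\eta/r+2s\eta/r^*=2s\eta$. A newly active coordinate has $y_j>\tau$, and there are at most $2s(r^*)^r$ of those. ∎

The next lemma replaces a layer with bounded weights by a linear function of features that have a short description. Its constants do not depend on $A$, which keeps logarithms from accumulating across layers.

**Lemma A.2 (Multilevel sampling).** *Let $0<\rho\le1/2$, $M\ge1$ and $\Lambda=\log(2N/\rho)$. Assume (A.2) with $J=\lfloor\log_2(1/\rho)\rfloor$ and $A\ge\Lambda$. There is a family $\Phi$ of maps from $[N]$ to the unit ball of $\ell_{\kappa^*}$, with $\log|\Phi|\le CA\Lambda^3\rho^{-\kappa}$, that has the following property.*

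*Let $I\subset[N]$, let $m\ge1$ be an integer, and let $g_j\in\mathcal H$ be finitely many vectors, at most $Mm$ of which are nonzero at each $i\in I$. Suppose $|\omega_{jk}|\le1$ and $\sum_j|\omega_{jk}|^\kappa\le m$ for each $k$. Let $\mu$ be a measure of mass at most one on the indices $k$. Then there are $\phi\in\Phi$ and vectors $v_k$ with $\|v_k\|_\kappa\le C_1$ such that*
$$\Big\|\Big(\frac1m\sum_j\omega_{jk}g_j(i)-\langle v_k,\phi(i)\rangle\Big)_k\Big\|_{L^\kappa(\mu)}\le C_1\rho\qquad(i\in I).$$
*The constants $C$ and $C_1\ge1$ depend only on $\kappa$ and $M$.*

*Proof.* Put $\lambda_j=\|\omega_{j\cdot}\|_{L^\kappa(\mu)}$, so that $\lambda_j\le1$ and $\sum_j\lambda_j^\kappa\le m$. Let $d_{jl}$ be the increments of $g_j$. Retain the pairs $(j,l)$ with
$$y_{jl}:=\lambda_j2^{-l}/\rho\ge1.$$
These have $l\le J$. If $l_j$ is the last retained level of $j$, or zero if there is none, then $\lambda_j2^{-l_j}<2\rho$. Replacing $g_j$ by $g_j^{(l_j)}$ therefore costs at most $2M\rho$.

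Let $K=C_0\Lambda^2$ and $a_{jl}=\min\{m,\lceil Ky_{jl}^2\rceil\}$. For the retained pairs, draw independent Bernoulli variables $\xi_{jl}$ of mean $a_{jl}/m$, and set
$$\phi_{jl}(i)=\xi_{jl}\,a_{jl}^{-1/\kappa^*}2^{l/2}d_{jl}(i),\qquad(v_k)_{jl}=\xi_{jl}\,a_{jl}^{-1/\kappa}2^{-l/2}\omega_{jk}.$$
Then $\mathbb E\langle v_k,\phi(i)\rangle=m^{-1}\sum_j\omega_{jk}g_j^{(l_j)}(i)$. Whenever $\xi_{jl}$ is not deterministic, $a_{jl}\ge Ky_{jl}^2\ge K$.

*Norms.* For $i\in I$, both $\|\phi(i)\|_{\kappa^*}^{\kappa^*}$ and $\|v_k\|_\kappa^\kappa$ are sums of independent nonnegative terms. Their means are at most $M\sum_l2^{(1-l/2)\kappa^*}$ and $1$ respectively, and each random term is at most $4/K$. By Bernstein's inequality, each sum exceeds its mean by $1$ with probability at most $e^{-cK}$.

*Error.* We use Pinelis's inequality [16, Proposition 2.1 and Theorem 3.4]. Suppose independent centered vectors in $L^\kappa$ have norms at most $a$, and their second moments sum to at most $v$. Then their sum has norm above $u$ with probability at most
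$$2\exp\big(-u^2/(2(\kappa-1)v+2au/3)\big).$$
At $i\in I$, the sampling error is the sum of the vectors $(\xi_{jl}/a_{jl}-1/m)d_{jl}(i)\omega_{j\cdot}$. At most $MmJ$ of them are nonzero. Each has norm at most $2\rho/K$ and second moment at most $4\rho^2/(mK)$. So the error exceeds $\rho$ with probability at most $2e^{-cK/J}$.

*Description length.* Since $y_{jl}^2\le y_{jl}^\kappa$,
$$\mathbb E\sum_{j,l}\xi_{jl}2^{l\kappa}\le\frac{2K}m\sum_{j,l}\lambda_j^\kappa\rho^{-\kappa}\le2KJ\rho^{-\kappa}.$$

For large $C_0$, Markov's inequality and a union bound give an outcome with three properties:

- the bounds on $\phi(i)$ and on the error hold for every $i\in I$;
- $\sum\xi_{jl}2^{l\kappa}\le D:=8KJ\rho^{-\kappa}$;
- the indices $k$ with $\|v_k\|_\kappa^\kappa>2$ have $\mu$-mass at most $\rho^\kappa$.

Replace those exceptional $v_k$ by zero. The target values are bounded by $M$, so this costs at most $M\rho$.

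After deleting the unsampled coordinates, $\phi$ is determined by a list of triples $(l,a,d)$, with $a\le\lceil K\rho^{-2}\rceil$, $d\in\mathcal D_l$ and $\sum2^{l\kappa}\le D$. There are at most $\exp(CA2^{l\kappa})$ triples of level $l$. Give each the weight $\exp(-C'A2^{l\kappa})$, with $C'$ so large that all the weights sum to at most $1/2$. The product weights of all finite lists then sum to at most $2$. Hence there are at most $2e^{C'AD}$ admissible lists.

Finally, divide $\phi$ by its constant norm bound, multiply $v_k$ by that constant, and reset to zero any $\phi(i)$ still outside the unit ball. The resulting map depends only on the list, and no $i\in I$ is reset. ∎

**Proof of Theorem 4.3.** Take $M=1+(r^*)^r$ if $r>1$, and $M=1$ if $r=1$. Put $\rho=\delta/(2C_1(L+1))$ and $\psi=\min\{1,\sigma\}$.

*Construction of the cover.* Start from $\mathcal G_1=\{(\langle w,x_i\rangle)_i:\|w\|_p\le1\}$. Given $\mathcal G_t$, put
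$$\mathcal H_t=\{\psi(u-b):u\in\mathcal G_t,\ b\in[0,\infty)\},$$
and let $\Phi_t$ be its family from Lemma A.2. Each choice of $\phi^t\in\Phi_t$ defines a next class
$$\mathcal G_{t+1}=\{\langle v,\phi^t\rangle+h:\ \|v\|_\kappa\le C_1,\ h\in\operatorname{absconv}\mathcal H_t\}.$$

We check the hypothesis of the lemma along every sequence of choices. Khintchine's inequality, or the subgaussian maximal inequality if $p=1$, gives $R_S(\mathcal G_1)\le CB|S|^{1-1/\kappa}$. Each $\mathcal G_t$ is bounded by $C_1+1$, so only $b\le C_1+1$ matters. Contraction then gives $R_S(\mathcal H_t)\le R_S(\mathcal G_t)+C|S|^{1/2}$.

The variables $T_\pm=\sup_{h\in\mathcal H_t}\pm\sum_{i\in S}\epsilon_ih(i)$ have the same law, and variance at most $|S|$ by the Efron-Stein inequality. Hence
$$R_S(\operatorname{absconv}\mathcal H_t)=\mathbb ET_++\tfrac12\mathbb E|T_+-T_-|\le R_S(\mathcal H_t)+|S|^{1/2}.$$
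The linear part adds at most $C_1|S|^{1-1/\kappa}$, because $\kappa^*\le2$. So all these classes, for $t\le L+1$, have $R_S\le CBL|S|^{1-1/\kappa}$. By (A.1), they obey the entropy bound (A.2) with $A=C(BL)^\kappa\Lambda^2$.

Let $\mathcal C$ be the union of minimal $\delta/2$-nets of all the classes $\mathcal G_t$, $t\le L+1$, that arise. Then $\log|\mathcal C|\le CLA\Lambda^3\rho^{-\kappa}$, which is the stated bound.

*Normalization of a network.* Consider a network with $d\le L$ hidden layers. If $r=1$, then $\alpha=0$ and we may replace $m_t$ by $k_t$. Define
$$c_j^1=\|W^0_{\cdot j}\|_p,\qquad c_k^{t+1}=\Big(\sum_j|W^t_{jk}c^t_j|^r\Big)^{1/r}.\tag{A.6}$$
Hidden units with $c_j^t=0$ vanish identically and can be deleted. At the output, replace $c^{d+1}=\|\pi(\theta)\|_{p,r}\le1$ by $1$. Put
$$u_j^t=\frac{Z_j^t}{c_j^t\prod_{v<t}m_v^\alpha},\qquad\omega^t_{jk}=\frac{m_t^{1/r}W^t_{jk}c_j^t}{c_k^{t+1}}.$$
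Then
$$u_k^{t+1}=\frac1{m_t}\sum_j\omega^t_{jk}\sigma(u_j^t),\qquad\frac1{m_t}\sum_j|\omega^t_{jk}|^r\le1.\tag{A.7}$$
At good points at most $m_t$ units are active, so Hölder's inequality and induction give $|u_j^t|\le1$ there.

Define measures on the layers by $\mu^{d+1}=1$ and $\mu_j^t=m_t^{-1}\sum_k\mu_k^{t+1}|\omega^t_{jk}|^r$. Each has mass at most one. We choose features $\phi^t$ and vectors $\hat u_j^t\in\mathcal G_t$ inductively so that, at every good point,
$$\|\hat u^t-u^t\|_{L^r(\mu^t)}\le\eta_t:=C_1t\rho.\tag{A.8}$$
Start with $\hat u^1=u^1$.

*Passing through the rectifier.* Write $m=m_t$, $\omega=\omega^t$, and $\nu_j=(m\mu_j^t)^{1/r}=\|\omega_{j\cdot}\|_{L^r(\mu^{t+1})}$. By (A.8), the vectors $z=(\nu_ju_j^t)_j$ and $\hat z=(\nu_j\hat u^t_j)_j$ satisfy $\|\hat z-z\|_r\le m^{1/r}\eta_t$.

If $m=k_t$, set $g_j=\psi(\hat u_j^t)$ and apply Hölder's inequality. Otherwise $m=2\bar s_t$. In that case set $g_j=\psi(\hat u_j^t-\eta_t/(r^*\nu_j))$, with $g_j=0$ if $\nu_j=0$, and apply Lemma 2.2. Clipping at $1$ cannot increase the error. In both cases $g_j\in\mathcal H_t$, at most $Mm$ of the $g_j$ are nonzero at each good point, and
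$$\Big\|\frac1m\sum_j\omega_{j\cdot}\big(g_j-\sigma(u_j^t)\big)\Big\|_{L^r(\mu^{t+1})}\le\frac1m\sum_j\nu_j|g_j-\sigma(u_j^t)|\le\eta_t.\tag{A.9}$$

*Passing through the weights.* Split $\omega=\omega'+\omega''$, where $\omega'$ keeps the entries of absolute value at most one. Since $1\le r\le\kappa$, (A.7) gives
$$\sum_j|\omega'_{jk}|^\kappa\le m,\qquad\sum_j|\omega''_{jk}|\le m.$$
Apply Lemma A.2 to $\omega'$, the measure $\mu^{t+1}$ and the good points, and put
$$\hat u_k^{t+1}=\langle v_k,\phi^t\rangle+\frac1m\sum_j\omega''_{jk}g_j\in\mathcal G_{t+1}.$$
The new error is at most $C_1\rho$ in $L^\kappa(\mu^{t+1})$, and hence in $L^r(\mu^{t+1})$. With (A.9), this proves (A.8) for $t+1$. At the output the error is at most $\delta/2$, and passing to the net adds at most $\delta/2$. ∎

**Proof of Theorem 4.2.** Write $X_i=b_ix_i$ with $b_i=\|X_i\|_{p^*}$ and $\|x_i\|_{p^*}\le1$, taking $x_i=0$ if $b_i=0$. Networks with some $m_t=0$ vanish on the sample. For the others, take $\bar s_t=\max_is_t(X_i)$, so that all points are good. In the preceding notation,
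$$f_\theta(X_i)=b_i\Big(\prod_{t<L}m_t^\alpha\Big)\sum_jw_jg_j(i),\qquad w_j=W_j^Lc_j^L,\quad g_j(i)=\sigma(u_j^L(x_i)),$$
and $\|w\|_r=\|\pi(\theta)\|_{p,r}$.

Each $u_j^L$ is the normalized output of a network with $L-1$ hidden layers. By Theorem 4.3, the set of all vectors $g_j$, from all networks, satisfies the hypothesis of Lemma A.1 with $A=CL(BL^2)^\kappa\log^5(2NL)$. That lemma, Hölder's inequality and Minkowski's inequality (using $r^*\ge\kappa^*$) give
$$
\begin{aligned}
\Big|\sum_i\epsilon_ib_i\sum_jw_jg_j(i)\Big|
&\le T\|w\|_r\big\|\big(\|b1_{g_j>0}\|_{\kappa^*}\big)_j\big\|_{r^*}\\
&\le T\|w\|_r\big\|\big(b_is_L(X_i)^\alpha\big)_i\big\|_{\kappa^*}\\
&\le T\|w\|_rN^{1-1/\kappa}\big[\widehat{\mathbb E}\|X\|_{p^*}^2s_L(X)^{2\alpha}\big]^{1/2}.
\end{aligned}
$$
Thus $\mathcal R_N\le N^{-1/\kappa}\mathbb ET$, and $\kappa\ge2$ gives the stated bound. ∎

**Proof of (4.1).** The identity follows from the definitions. For the inequality, Hölder's inequality in (A.6) gives $c_k^{t+1}\le\|W^t_{\cdot k}\|_p\|c^t\|_q$. So $\|c^{t+1}\|_q\le\|W^t\|_{p,q}\|c^t\|_q$, while $\|c^1\|_q=\|W^0\|_{p,q}$. ∎

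**Proof of Corollary 4.1.** We use the double-sample argument of [4]. The case $M_\theta=0$ is trivial. Let $E_1$ and $E_2$ be the events on the left and right, and let $u$ be the square-root term. Since $Nu^2\ge2$, the failure probability is at most twice the probability that $\widehat{\mathbb P}'(E_1)>\widehat{\mathbb P}(E_2)+u/2$ for some $\theta$ and $\bar s_t$, where $\widehat{\mathbb P}'$ refers to an independent second sample.

Apply Theorem 4.3 to the $2N$ points with $\delta=\gamma/2$. The approximant $g$ of $f_\theta/M_\theta$ satisfies $1_{E_1}\le1_{Yg\le\gamma/2}\le1_{E_2}$ at all of them. Random swaps between the samples and Hoeffding's inequality bound the failure probability by $2|\mathcal C|e^{-Nu^2/8}\le\zeta$. ∎

### A.4 Lower bounds and the main theorem

Put $y_i=1_{\epsilon_i=1}$, so that $\mathbb E\epsilon_iy_i=1/2$. For an input exponent $a$, let $\kappa=\max(2,a^*)$. There are unit vectors $x_1,\dots,x_N$ in $\ell_a$ and a matrix $E$ with
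$$x_i^TE=e_i^T,\qquad\|E\|_{a\to\kappa^*}\le1.\tag{A.10}$$
If $a\le2$, take $x_i=e_i$ and $E=I$. If $a>2$, let $H$ consist of $N$ rows of the Walsh-Hadamard matrix of order $n=2^{\lceil\log_2N\rceil}$. Take $x_i^T=n^{-1/a}H_{i\cdot}$ and $E=n^{-1/a^*}H^T$. Then $\|x^TE\|_2\le n^{1/2-1/a^*}\|x\|_2\le\|x\|_a$.

**Proof of Proposition 4.1.** In each construction, any remaining layers have width one and weight one.

(a) The vector $w=N^{-1/\kappa}Ey$ has $\|w\|_{a^*}\le1$ and $\langle w,x_i\rangle=N^{-1/\kappa}y_i$. Use it as the only first-layer unit.

(b) The case $p=1$ follows from (a). Otherwise use (A.10) with $a=p$, and put $\bar q=\max(2,q)$ and $k=\lceil N^{\bar q/\kappa}\rceil$. By Chevet's inequality [6] and Gaussian comparison, an $N\times k$ matrix $\Xi$ of random signs satisfies $\mathbb E\|\Xi\|_{\kappa^*\to\bar q}\le C(N^{1/\kappa}+k^{1/\bar q})$. We may therefore fix one with $\|\Xi\|_{\kappa^*\to q}\le Ck^{1/q}$. Adapting the spectral construction of [20], take
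$$W^0=E\operatorname{diag}(y)\,[\Xi,-\Xi],\qquad W^1=\mathbf 1\in\mathbb R^{2k}.$$
Then $f_\theta(x_i)=ky_i$ and
$$|||\theta|||_{p\to q}\le Ck^{[1/p-1/q]_++1/q+1/p^*}=Ck^{1+[1/q-1/p]_+}.$$
Dividing the output by this bound proves the claim.

(c) Let $t\ge1$ be the first index with $p_t<\infty$. By (a), we may assume $p_0>1$. If $t=1$, use the network of (b) with $p=p_0$ and $q=p_1$. Its chain norm is at most $Ck^{1/p_1+1/p_1^*}=Ck$, so $\mathcal R_N\ge c$.

If $t>1$, take $X_i=(b_i,1)$ with distinct $b_i\in\{0,1\}^d$ and $d=\lceil\log_2N\rceil$. For $b\in\{0,1\}^d$, linear interpolation at the integers expresses the Walsh entry $(-1)^{\langle b_i,b\rangle}$ as a combination of the units $\sigma(\langle b_i,b\rangle-j)$, $-1\le j<d$, with coefficients at most $4$ in absolute value. Compute these units in layer 1 and copy them up to layer $t-1$. Let $W^{t-1}$ form the Walsh entries and then apply the first matrix of (b), with $p=\infty$ and $q=p_t$. Take $W^t=\mathbf 1$. The input norm, the first layer and the combination each cost $O(d)$. So $f_\theta(X_i)=ky_i$ with chain norm at most $Cd^3k$.

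(d) Put $\alpha=1-1/p-1/q>0$, and take distinct points $X_i=(\cos\varphi_i,\sin\varphi_i,1)$. By strict convexity of the disc, there are $c_0>0$ and vectors $w_i$ with $\|w_i\|_p=1$, $\langle w_i,X_i\rangle\ge c_0$, and $\langle w_i,X_j\rangle<0$ for $j\ne i$.

The first layer contains a unit copying the constant coordinate, and $S$ copies of $(NS)^{-1/q}w_i$ for each $i$ with $y_i=0$. The second layer has one unit, with weight $1$ on the constant unit and $-(NS)^{-1/p}$ on the others. Both matrices have group norm at most $2$.

If $y_i=1$, the output is $1$ and every $s_t(X_i)=1$. If $y_i=0$, then $Z^2(X_i)\le1-c_0S^\alpha N^{\alpha-1}$, which is negative for large $S$. Such a point has $s_2(X_i)=0$, so it contributes nothing to $\Gamma$. Hence $f_\theta(X_i)=y_i$ and $|||\theta|||_{p,q}\le3\cdot2\cdot2=12$. ∎

**Proof of Proposition 4.2.** Use (A.10) with $a=p^*$, and let $X_i=(x_i,1)$. Put $h_t=m_t-2$ and $G_t=N^{-1/\kappa}\prod_{v\le t}h_v^\alpha$, so that $G_t\le L^{-L}$. We maintain two properties of the output of layer $t$:

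- one coordinate equals $L^{-t}$ on the whole sample;
- some functional $w$ with $\|w\|_p\le1$ takes the values $G_t(y_i-\lambda)$, for some $\lambda\in[0,1]$.

At $t=0$, take $w=(N^{-1/\kappa}Ey,0)$ and $\lambda=0$.

For $t<L$, add to $\pm w$ a weight of size at most $G_tL^t\le1/L$ on the constant coordinate. This gives functionals $w^+$ and $w^-$, of norm at most $1+1/L$, with values $G_ty_i$ and $G_t(1-y_i)$. Write $h=h_{t+1}$. The next layer consists of $\lceil h/2\rceil$ copies of $h^{-1/q}w^+$, $\lfloor h/2\rfloor$ copies of $h^{-1/q}w^-$, and one unit multiplying the constant coordinate by $1/L$. Its other units are zero.

This layer has group norm at most $1+2/L$, and at most $\lceil h/2\rceil+1\le\bar s_{t+1}$ of its units are active. The functional with weights $\pm h^{-1/p}$ on the two groups takes the values $h^\alpha G_t(y_i-\lfloor h/2\rfloor/h)$, so both properties persist.

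Use the final functional as $W^L$. The product of the group norms is at most $e^2$, and the expected correlation with the signs is $G_L/2$. ∎

**Proof of Theorem 3.1.** Whenever $\beta=0$, the upper bound follows from (3.1) and Cauchy-Schwarz. For induced norms with $q<p$, use Theorem 4.1 and let $\Delta$ approach $1/q-1/p$.

For group and path norms with $\beta>0$, we have $L=1$ or $\alpha=0$. By (4.1), $[\![\theta]\!]_{p,r}\le|||\theta|||$, so Theorem 4.2 applies. The induced norm $p^*\to\infty$ equals the group norm $(p,\infty)$. A chain with $p_1=\dots=p_L=\infty$ and $p_0>1$ dominates $[\![\theta]\!]_{p_0^*,1}$ by (A.6), so Theorem 4.2 applies again. In all cases $B=N^{o(1)}$.

Proposition 4.1 supplies the matching lower bounds. For path norms with $L\ge2$ and $1<p<\infty$, combine part (d) with $|||\pi(\theta)|||_p\le|||\theta|||_{p,\infty}$. For the Fisher-Rao norm, combine part (b) at $p=q=2$ with (3.1). ∎
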